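\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\title{SPAN: A Truthful Deterministic Mechanism\\ for Prediction Competitions at the Oracle Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction competitions score experts against noisy outcomes, and the noise both rewards misreporting and hides skill. Srinivasan et al.\ showed that scoring against the noiseless ground truth would repair incentives in a natural Bayesian model. They proposed a crowd aggregate as a substitute for this oracle, but left open whether the substitute is truthful. We show that the oracle can be replaced with no loss of truthfulness. Our deterministic mechanism, SPAN, seats experts in panels and scores each report by its distance to the affine hull of the other reports in its panel. For independent, radially symmetric and unimodal errors with a flat prior, truthful reporting is a strict Bayes-Nash equilibrium. This holds for every skill profile, every level of outcome noise and every schedule of rank prizes. With Gaussian errors, SPAN attains the best error exponent of any selection rule, truthful or not, at every skill profile with a unique best expert. If the variances of the $n$ experts have bounded ratios, it finds one within a factor $1+\varepsilon$ of the best, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(n/\delta))$ tasks. This bound is independent of outcome noise, and even the oracle cannot improve its order. No dominant-strategy truthful mechanism has such a guarantee.
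\end{abstract}

\section{Introduction}

Forecasting tournaments and machine learning leaderboards serve two purposes: they collect predictions, and they tell the organizer whom to trust. Srinivasan, Lin, Murphy, Thilagar, Chen and Karger \cite{womac} ask three things of such a competition. It should be \emph{incentive compatible}, so that experts report what they believe. It should be \emph{efficient}, so that few tasks suffice to find the best expert. And it should be \emph{deterministic}, since organizers are reluctant to award prizes by lottery.

The standard mechanism ranks experts by squared error against outcomes. When outcomes are noisy, it meets only the third requirement. Srinivasan et al.\ trace the failure to the noise: an \emph{oracular} competition, scored against the ground truth behind the outcomes, is Bayes-Nash incentive compatible. Their WOMAC mechanism imitates the oracle with an aggregate of each expert's peers, and it ranks forecasters well on real data. Their incentive theorem, however, concerns the oracle. A peer aggregate has noise of its own, and each expert's report enters the references of her rivals. Can a mechanism without the oracle meet all three requirements?

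We show that it can, using SPAN (Scoring by Panel-Affine Nearness), given in Algorithm~\ref{alg}. SPAN does not fit an aggregate to the outcomes. It allows each expert the affine combination of her peers that is \emph{most favorable to her}, and charges her for the distance that remains.

\begin{algorithm}[h]
\caption{SPAN}\label{alg}
\textbf{Input:} reports $w_1,\dots,w_n\in\R^m$, and a partition of the experts into panels, fixed in advance. The outcome vector $w_0=y$ may take one extra seat. Each panel has between $3$ and $m+1$ seats.
\begin{algorithmic}[1]
\FOR{each expert $j$, with panel $P$}
\STATE $S_j\gets\dfrac1{m-|P|+2}\,\min\Big\{\big\|w_j-\sum_{l\in P\setminus\{j\}}b_lw_l\big\|^2:\ \sum_lb_l=1\Big\}$
\ENDFOR
\STATE \textbf{Return:} the experts in increasing order of $S_j$, with ties broken by a fixed order.
\end{algorithmic}
\end{algorithm}

We make four contributions. First, truthful reporting is a strict Bayes-Nash equilibrium of SPAN, however prizes are spread down the leaderboard (Theorem~\ref{thm:ic}). Second, for Gaussian experts, SPAN has exactly the optimal error exponent, although it is told nothing about their skill (Theorem~\ref{thm:exp}). Third, it matches the oracle's task complexity up to a constant, even when experts vastly outnumber tasks, provided their skills are not too far apart (Theorem~\ref{thm:rate}). Fourth, the two existing approaches cannot deliver these guarantees. The top-$K$ implementation of WOMAC is not incentive compatible (Proposition~\ref{prop:womac}), and every dominant-strategy truthful mechanism needs a number of tasks that grows with the outcome noise (Proposition~\ref{prop:dsic}).

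We next review related work, then set out the model and the mechanism, state the results, and discuss their use and limitations. All proofs are in the appendix.

\section{Background and Related Work}

\paragraph{Standard Mechanism}
An expert who wants to finish first need not want to maximize her expected score \cite{lw,os06}. Distortions can persist with arbitrarily many tasks \cite{monroe}, and in large fields with a common belief all equilibrium reports are extreme \cite{position}. Even with honest experts, outcome noise often hands the prize to a weaker one \cite{aldous}. Honesty is an equilibrium in symmetric location models if the state is observed exactly; see Ottaviani and S{\o}rensen \cite{osrank} and, for many tasks, \cite[Theorem~1]{womac}. Our first theorem removes the need to observe the state.

\paragraph{Alternatives}
Witkowski et al.\ \cite{elf} prove that deterministic competitions cannot be strictly truthful in dominant strategies, and they introduce the truthful ELF lotteries. Frongillo et al.\ \cite{fgtw} give a randomized, approximately truthful mechanism that needs logarithmically many tasks in $n$. These mechanisms allow much more general beliefs than we do. Their efficiency, however, is measured against the standard mechanism, which is slow when outcomes are much noisier than experts. Proposition~\ref{prop:dsic} shows that exact dominant-strategy truthfulness forces this slowdown.

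\paragraph{Scoring against Peers}
Peer prediction \cite{mrz}, proxy scoring \cite{proxy} and surrogate scoring \cite{ssr} replace outcomes by peer reports; Song et al.\ \cite{song} treat Gaussian signals with a flat prior. These works control expected scores. An expert's rank also depends on how her report moves her rivals' scores. For nonlinear rewards, Zhang and Schoenebeck \cite{zs} add noise to the scores. Zhang et al.\ \cite{sd} obtain stochastic dominance of an agent's own score for discrete signals, in general through randomization.

\paragraph{SPAN}
We take the model, and the goal of replacing the oracle by the crowd, from \cite{womac}. Estimating the precision of instruments from their disagreements goes back to Grubbs \cite{grubbs}. Within a panel, SPAN prefers the expert whose removal leaves the simplex of largest volume. Volumes of a different kind, formed from joint signal frequencies, underlie the scores of Kong \cite{kong} and Chen et al.\ \cite{gram}. Our incentive proof pairs mirror-image points, as the proof in \cite{womac} does, and ends with an elementary case of Anderson's inequality \cite{anderson}. The new ingredients are a condition on winning regions under which reflection works without the ground truth, and a ranking that satisfies this condition for all experts at once.

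\section{Model}

There are $n\ge2$ experts and $m$ tasks, with unobserved ground truth $\theta\in\R^m$. The outcome vector $Y$ is a noisy view of $\theta$, independent of the experts' information given $\theta$. For instance, $Y\sim\mathcal N(\theta,\tau^2I)$, or the $Y_i$ are independent binary events with log odds $\theta_i$. Expert $j$ privately holds a prediction $X_j\in\R^m$.

\paragraph{Notation}
Norms and distances are Euclidean, $\aff$ denotes the affine hull, and logarithms are natural. A function on $\R^m$ is \emph{radially nonincreasing} if it is a nonincreasing function of the norm.

\subsection{Assumptions}

\begin{assumption}[Independent Radial Errors]\label{as:err}
$X_j=\theta+e_j$, where the errors $e_j$ are independent of each other and of $\theta$, and each has a radially nonincreasing density. If the outcome is seated in a panel, the same holds for $Y=\theta+e_0$.
\end{assumption}

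\begin{assumption}[Centered Posterior]\label{as:post}
Given $X_j=x_j$, expert $j$'s posterior density for $\theta$ is a strictly decreasing function of $\|\theta-x_j\|$.
\end{assumption}

The densities may differ across experts in both shape and scale, and the mechanism does not know them. Appendix~\ref{app:as} compares these assumptions with those of \cite{womac}.

For efficiency we use the \emph{Gaussian model}: the prior is flat and $e_j\sim\mathcal N(0,\sigma_j^2I)$. In the analysis we label the experts so that $0<\sigma_1\le\dots\le\sigma_n$. We call expert $j$ \emph{$\varepsilon$-good} if $\sigma_j^2\le(1+\varepsilon)\sigma_1^2$.

\section{Mechanism}

\subsection{Reports and Strategy}
Each expert submits one report $w_j\in\R^m$ without seeing the others. She is \emph{truthful} if $w_j=x_j$. For binary events, reports are log odds.

\subsection{Competition Mechanism}
The \emph{standard} competition ranks experts by $\|w_j-y\|$, and the \emph{oracular} competition ranks them by $\|w_j-\theta\|$.

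\begin{definition}[SPAN]
A \emph{seating} partitions the experts, and optionally one seat $0$ with $w_0=y$, into panels of sizes between $3$ and $m+1$. For expert $j$ in panel $P$, let
\[
H_j=\aff\{w_l:l\in P\setminus\{j\}\},\qquad \nu_j=m-|P|+2,\qquad S_j=\dist(w_j,H_j)^2/\nu_j .
\]
SPAN ranks all experts by increasing $S_j$.
\end{definition}

We use two seatings. The \emph{full seating}, available when $m\ge n$, puts all experts and the outcome in one panel. The \emph{balanced seating}, available when $n\ge3$ and $m\ge12$, leaves the outcome out. It splits the experts into $\lceil n/\lfloor m/2\rfloor\rceil$ panels whose sizes differ by at most one.

\subsection{Utility}
The expert in position $t$ receives utility $u_t$, where $u_1\ge\dots\ge u_n$ and $u_1>u_n$. Winner-take-all is the schedule $(1,0,\dots,0)$. Truthful reporting is a \emph{strict Bayes-Nash equilibrium} if, for every $j$ and $x_j$, the report $x_j$ uniquely maximizes $j$'s conditional expected utility when the others are truthful.

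\section{Theoretical Results}

\subsection{Relevant Concepts}

An expert's report affects every score in her panel. Nevertheless, each pairwise comparison has a simple form. For experts $j,k$ in a panel $P$, write $H_{jk}=\aff\{w_l:l\in P\setminus\{j,k\}\}$.

\begin{lemma}[Pairwise Form]\label{lem:pair}
If the points of the panel are affinely independent, then $S_j-S_k$ has the same sign as $\dist(w_j,H_{jk})-\dist(w_k,H_{jk})$.
\end{lemma}

So each pair is judged by the rest of its panel, and these verdicts never form a cycle. To measure how often a verdict is wrong, define
\[
r(a,b,v)=\frac{b-a}{\sqrt{(a+b)(a+b+4v)}},\qquad
\beta_d(r)=\Pr\big[(1+r)Q\le(1-r)Q'\big],
\]
where $Q,Q'$ are independent $\chi^2_d$ variables. The function $\beta_d$ is continuous and decreasing on $(0,1)$.

\begin{lemma}[Gaussian Comparisons]\label{lem:duel}
Let $0<a<b$ and $v\ge0$. Let $e,e',t$ be independent centered Gaussians in $\R^d$ with covariances $aI,bI,vI$, and put $r=r(a,b,v)$. Then
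\[
\Pr\big[\|e'-t\|\le\|e-t\|\big]=\beta_d(r)\le(1-r^2)^{d/2},
\qquad \lim_{d\to\infty}\tfrac1d\log\beta_d(r)=\tfrac12\log(1-r^2).
\]
\end{lemma}

\subsection{Incentives without Ground Truth}

\begin{theorem}\label{thm:ic}
Suppose Assumptions~\ref{as:err} and~\ref{as:post} hold. For every seating and every prize schedule, truthful reporting is a strict Bayes-Nash equilibrium of SPAN.
\end{theorem}

\paragraph{Intuition for Theorem~\ref{thm:ic}}
In the standard competition, an expert wins by landing in a ball around the outcome with no rival inside it. When the outcome is noisy, this ball tends to lie off to one side of the crowd, and it pays to move outward.

In SPAN, the reports with which $j$ beats a given rival form a \emph{convex set containing all of her panel-mates}. At a boundary point of this set, all her panel-mates lie on the inner side of the tangent hyperplane. Each position of the ground truth on the inner side therefore explains their reports at least as well as its mirror image does, whichever of them are the accurate ones. We deduce that $j$'s expected prize falls as her report moves away from $\theta$. This is the property that makes the oracle truthful.

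Taking equal prizes for the top $t$ places shows that honesty maximizes the chance of a top-$t$ finish for every $t$ simultaneously.

\subsection{Efficiency}

We now evaluate the truthful equilibrium in the Gaussian model. First let $Y\sim\mathcal N(\theta,\tau^2I)$ with $\tau>0$, and suppose $\sigma_1<\sigma_2$. Let $\mathrm{err}_m$ be the probability that SPAN with the full seating does not rank the best expert first.

As a benchmark, consider all rules, possibly randomized, that see the true predictions and the outcomes. These rules may depend on $\tau$ and on the list of variances, but are not told which expert has which variance. Let $\mathrm{opt}_m$ be the infimum over such rules of the error probability, in the worst case over $\theta$ and over assignments of the variances to experts.

\begin{theorem}\label{thm:exp}
Let $v^*=(\tau^{-2}+\sum_{l\ge3}\sigma_l^{-2})^{-1}$ and $r^*=r(\sigma_1^2,\sigma_2^2,v^*)$. For every $m\ge n$,
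\[
\beta_m(r^*)\le\mathrm{opt}_m\le\mathrm{err}_m\le(n-1)\,\beta_{m-n+2}(r^*)\le(n-1)\,\mathrm{opt}_{m-n+2}.
\]
In particular, $\mathrm{err}_m$ and $\mathrm{opt}_m$ both equal $e^{-m\mathcal I(v^*)+o(m)}$ as $m\to\infty$, where
\[
\mathcal I(v)=-\frac12\log\left(1-\frac{(\sigma_2^2-\sigma_1^2)^2}{(\sigma_1^2+\sigma_2^2)(\sigma_1^2+\sigma_2^2+4v)}\right).
\]
With truthful reports, the standard competition has exponent $\mathcal I(\tau^2)$ and the oracular competition has exponent $\mathcal I(0)$.
\end{theorem}

\paragraph{Intuition for Theorem~\ref{thm:exp}}
The ideal judge of two experts is the precision-weighted average of the remaining reports and the outcome. SPAN does not know the weights, but this average lies in $H_{jk}$ whatever they are. Measuring distance to $H_{jk}$ is therefore the same as using the ideal judge after discarding $n-2$ dimensions. Truthfulness, determinism and ignorance of skill together cost at most $n-2$ tasks and a factor $n-1$ in error probability.

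For $n\ge3$ we have $v^*<\tau^2$, so SPAN's exponent always strictly exceeds the standard one. For example, take 30 experts with nearly equal $\sigma_j$ and $\tau=5\sigma_1$. The standard competition attains about 2\% of the oracle's exponent, and SPAN attains about 93\%.

Real competitions often have more experts than tasks, and their outcomes are often binary. The next theorem covers both situations.

\begin{theorem}\label{thm:rate}
Consider the Gaussian model with any outcome distribution. Let $n\ge3$, $\varepsilon,\delta\in(0,1)$ and $R\ge1$.
\begin{enumerate}
\item If $\sigma_n^2\le R\sigma_1^2$, then SPAN with the balanced seating ranks an $\varepsilon$-good expert first with probability at least $1-\delta$ whenever
\[
m\ge800\Big(1+\frac Rn\Big)\frac{\log(n/\delta)}{\varepsilon^2}+\frac{16R}{\varepsilon}.
\]
\item Let $R\ge3$ and $\delta\le1/8$. Any rule with this guarantee on all such profiles needs $m\ge\log(n/\delta)/(11\varepsilon^2)$, even if it observes $\theta$ and the true predictions.
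\end{enumerate}
\end{theorem}

\paragraph{Intuition for Theorem~\ref{thm:rate}}
The score $S_j$ is an unbiased estimate of $\sigma_j^2$ plus the variance of the ideal aggregate of $j$'s panel-mates. In a large panel the second term is small, so scores from different panels are comparable. The two bounds agree up to an absolute constant whenever $3\le R\le\min\{n,\varepsilon^{-1}\log(n/\delta)\}$. When there are several panels, the proof uses $R$ only to bound the harmonic mean of the variances of the best expert's panel-mates. All other experts may be arbitrarily poor.

\subsection{Limits of Earlier Mechanisms}

In the implementation of WOMAC preferred in \cite{womac}, expert $j$'s reference on task $i$ is the average report of her $K$ most accurate peers. Accuracy is squared error against the outcomes of the other tasks. The expert closest to her own reference vector wins.

\begin{proposition}\label{prop:womac}
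Let $m\ge2$ and $3\le K\le n-1$, and let outcomes be Gaussian with any variance $\tau^2>0$. There is a Gaussian skill profile for which truthful reporting is not a Bayes-Nash equilibrium of winner-take-all top-$K$ WOMAC.
\end{proposition}

One might instead hope to strengthen Theorem~\ref{thm:ic} to dominant strategies. Let $P_\theta$ be the law of $Y$ given $\theta$. Call a possibly randomized winner-take-all mechanism \emph{dominant-strategy truthful} if, for all fixed rival reports and all $x$, reporting $x$ maximizes an expert's win probability when $Y\sim P_x$. For binary events this is a weak form of the property that ELF satisfies.

\begin{proposition}\label{prop:dsic}
Suppose $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|/\tau$ for all $\theta,\theta'$. Suppose a dominant-strategy truthful mechanism selects a minimum-variance expert with probability at least $2/3$ on both Gaussian variance profiles $(\sigma^2,2\sigma^2,\dots,2\sigma^2)$ and $(4\sigma^2,2\sigma^2,\dots,2\sigma^2)$. Then $m\ge\tau^2/(144\sigma^2)$.
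\end{proposition}

By Pinsker's inequality, the first hypothesis holds for Gaussian outcomes of variance $\tau^2$, and for binary outcomes with $\tau=4$. On the same two profiles SPAN needs only $O(\log n)$ tasks, so the gap is unbounded as $\tau/\sigma$ grows.

\section{SPAN: From Theory to Practice}

Each SPAN score is a least-squares residual, and the seating is the only design choice. The full seating suits competitions with continuous outcomes and many more tasks than experts. The balanced seating suits large fields and binary events.

\paragraph{Practical Details}
Our guarantees are theoretical, and we report no experiments. Three limitations matter in practice.

First, the truthful equilibrium is strict but not unique. Under the balanced seating, it is also an equilibrium for everyone to submit the same fixed vector. Two panel-mates who copy each other both score zero. Coordination is a familiar hazard of peer scoring \cite{gao}, and we prove nothing against coalitions. Theorem~\ref{thm:ic} does allow the organizer to keep the seating secret and to separate known teammates.

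Second, SPAN relies on independent errors. It mistakes an error shared by a subgroup of experts for accuracy.

Third, we do not know whether the term $R/\varepsilon$ in Theorem~\ref{thm:rate} is necessary. It matters when a few outstanding experts sit in a very large and very weak field.

\appendix

\section{Assumptions}\label{app:as}

\begin{enumerate}
\item \textbf{Independent Radial Errors.} The oracle theorem of \cite{womac} assumes conditionally independent predictions from a radially symmetric location family. We also ask that the error densities be radially nonincreasing. Under a flat prior, the case emphasized there, this already follows from Assumption~\ref{as:post}. Gaussian and multivariate $t$ errors both qualify. Experts need not know their peers' densities: Theorem~\ref{thm:ic} holds for each choice, and hence for any mixture of choices.
\item \textbf{Centered Posterior.} This is the posterior condition of the oracle theorem. It holds for a flat prior and strictly radially decreasing error densities. We do not claim exact truthfulness when experts shrink their predictions toward an informative common prior.
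\end{enumerate}

\section{Proofs}

\subsection{Preliminary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put the origin in $H_{jk}$, and let $a,b$ be the projections of $w_j,w_k$ onto $H_{jk}^\perp$. By affine independence, $a$ and $b$ are linearly independent, so the angle $\alpha$ between them has $\sin\alpha>0$. Since $H_j=H_{jk}\oplus\R b$, we have $\dist(w_j,H_j)=\|a\|\sin\alpha$. Likewise $\dist(w_k,H_k)=\|b\|\sin\alpha$. Finally, $\nu_j=\nu_k$, $\|a\|=\dist(w_j,H_{jk})$ and $\|b\|=\dist(w_k,H_{jk})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
We have $\|e'-t\|^2-\|e-t\|^2=\sum_i(e_i'-e_i)(e_i'+e_i-2t_i)$. The two factors in each term have variances $a+b$ and $a+b+4v$ and covariance $b-a$, so their correlation is $r\in(0,1)$. Their product is therefore a fixed positive multiple of $Z=(1+r)\xi^2-(1-r)\xi'^2$, with $\xi,\xi'$ independent standard normals. This gives the identity. Where it is finite,
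\[
\E e^{-\lambda Z}=\big(1+4\lambda r-4\lambda^2(1-r^2)\big)^{-1/2}.
\]
The minimum is $(1-r^2)^{1/2}$, attained at $\lambda=r/(2(1-r^2))>0$. Chernoff's bound gives the inequality, and Cram\'er's theorem gives the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ic}}

The key lemma says that a payoff which rewards moving toward every peer also rewards, on average, moving toward the ground truth.

\begin{lemma}[Reflection]\label{lem:refl}
Let $F(z,a_1,\dots,a_q)$ be a bounded measurable function of $q+1$ points of $\R^m$, continuously differentiable in $z$ with uniformly bounded gradient. Suppose that
\begin{enumerate}
\item $F$ is unchanged when the same isometry is applied to all its arguments;
\item $\nabla_zF(z,a_1,\dots,a_q)\cdot(a_l-z)\ge0$ for every $l$.
\end{enumerate}
If $e_1,\dots,e_q$ are independent with radially nonincreasing densities $f_1,\dots,f_q$, then $\gamma(z)=\E F(z,e_1,\dots,e_q)$ is radially nonincreasing.
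\end{lemma}

\begin{proof}
By orthogonal invariance, $\gamma$ depends only on $\|z\|$. It is continuously differentiable by dominated convergence. So it suffices to show $z\cdot\nabla\gamma(z)\le0$.

For $a=(a_1,\dots,a_q)$, put $G(a)=\nabla_zF(0,a)$. Condition 2 gives $G(a)\cdot a_l\ge0$. Translation invariance and the substitution $a_l=e_l-z$ give
\[
z\cdot\nabla\gamma(z)=\int\big(G(a)\cdot z\big)\prod_lf_l(a_l+z)\dd a .
\]
The left side is constant on each sphere $\|z\|=\rho$. We may therefore average over this sphere, and exchange the order of integration because $G$ is bounded.

Fix $a$ with $G=G(a)\ne0$. Pair each $z$ on the sphere having $G\cdot z>0$ with its mirror image $z'=z-2(G\cdot z)G/\|G\|^2$. Then $G\cdot z'=-G\cdot z$, and for every $l$,
\[
\|a_l+z\|^2-\|a_l+z'\|^2=\frac{4(G\cdot z)(G\cdot a_l)}{\|G\|^2}\ge0 .
\]
Hence $f_l(a_l+z)\le f_l(a_l+z')$ for every $l$, and the pair contributes
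\[
(G\cdot z)\Big(\prod_lf_l(a_l+z)-\prod_lf_l(a_l+z')\Big)\le0 .
\]
Integrating over the pairs and over $a$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Fix expert $j$, her prediction $x_j$ and a report $w$, and let the others be truthful. Scores are translation invariant, so subtract $\theta$ from every seat. Expert $j$'s point becomes $z=w-\theta$. Every other seat $l$ holds its error $e_l$, and these errors are independent of $(\theta,X_j)$.

The scores of experts outside $j$'s panel depend only on errors outside the panel. They are almost surely positive, since at most $m+1$ independent points with densities are almost surely affinely independent. We condition on these scores and treat them as positive constants. It suffices to prove that $w=x_j$ is uniquely optimal under this conditioning. Let $e$ be the tuple of errors of $j$'s panel-mates, which is almost surely affinely independent.

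\paragraph{Step 1: Winning regions are convex and contain the panel-mates}
For each rival $k$, define
\[
C_k=\begin{cases}
\{z:\dist(z,H_{jk})\le\dist(e_k,H_{jk})\}&\text{if $k$ is in $j$'s panel},\\
\{z:\dist(z,H_j)^2\le\nu_jS_k\}&\text{otherwise}.
\end{cases}
\]
Each $C_k$ is closed and convex, and it contains the point of every panel-mate of $j$. In the first case $e_k$ lies on its boundary and the other panel-mates lie in $H_{jk}$. In the second case they all lie in $H_j$.

The set $H_j$ and the boundaries of the $C_k$ are Lebesgue null. For $z$ outside them, Lemma~\ref{lem:pair} shows that $j$ ties with nobody and beats $k$ exactly when $z\in C_k$. Her utility is then
\[
F(z,e)=\phi\big((\mathbf 1[z\in C_k])_{k\ne j}\big),\qquad \phi(b)=u_{\,n-\sum_kb_k},
\]
and $\phi$ is nondecreasing in each coordinate. Let $\gamma(z)=\E F(z,e)$, and let $p$ be $j$'s posterior density. Her expected utility is
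\begin{equation}\label{eq:U}
U(w)=\int\gamma(w-\theta)\,p(\theta)\dd\theta .
\end{equation}

\paragraph{Step 2: $\gamma$ is radially nonincreasing}
Let $\Phi$ be the multilinear extension of $\phi$ to $[0,1]^{n-1}$. Its partial derivatives are bounded and nonnegative. Let $\pi_k(z)$ be the point of $C_k$ nearest to $z$, and let $d_k(z)=\|z-\pi_k(z)\|$. For $\eta>0$, set
\[
F_\eta(z,e)=\Phi\big((\exp(-d_k(z)^2/\eta))_{k\ne j}\big).
\]
Set $F_\eta=0$ when $e$ is affinely dependent. Then $F_\eta$ is invariant under isometries.

Because $C_k$ is closed and convex, $d_k^2$ is continuously differentiable with gradient $2(z-\pi_k(z))$. Thus
\[
\nabla_zF_\eta=\sum_{k\ne j}c_k\,(\pi_k(z)-z),\qquad c_k=\tfrac2\eta\exp(-d_k^2/\eta)\,\partial_k\Phi\ge0,
\]
and this gradient is uniformly bounded. For any $a\in C_k$, the projection inequality gives
\[
(\pi_k(z)-z)\cdot(a-z)\ge d_k(z)^2\ge0 .
\]
Every panel-mate lies in every $C_k$, so $F_\eta$ satisfies the hypotheses of Lemma~\ref{lem:refl}. As $\eta\downarrow0$, we have $F_\eta(z,e)\to F(z,e)$ boundedly, for every $z$ and almost every $e$. So $\gamma$ is a pointwise limit of radially nonincreasing functions, and is itself radially nonincreasing.

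\paragraph{Step 3: $\gamma$ is not constant}
Expert $j$ has at least two panel-mates, so their centroid is interior to every $C_k$. Therefore
\[
\int(\gamma(z)-u_n)\dd z\ge(u_1-u_n)\,\E\,\mathrm{Vol}\Big(\bigcap_kC_k\Big)>0 .
\]
Next, write $\gamma(z)=\E F(\|z\|\omega,e)$, where $\omega$ is an independent uniform unit vector. Since $\dim H_j\le m-1$, almost surely $\omega$ is not parallel to $H_j$. Then $\rho\omega$ lies outside every $C_k$ for large $\rho$. Hence $\gamma(z)\to u_n$ as $\|z\|\to\infty$.

\paragraph{Step 4: The truthful report is uniquely optimal}
By Steps 2 and 3, for each $s>0$ the set $B_s=\{z:\gamma(z)>u_n+s\}$ is either empty or a bounded ball centered at the origin. Its radius is positive for all small $s$. By \eqref{eq:U},
\[
U(w)=u_n+\int_0^\infty\Pr[\theta\in w+B_s\mid x_j]\dd s .
\]
Let $w\ne x_j$, and suppose $B_s$ has positive radius. The sets $(x_j+B_s)\setminus(w+B_s)$ and $(w+B_s)\setminus(x_j+B_s)$ have the same positive volume. By Assumption~\ref{as:post}, $p$ is strictly larger at every point of the first set than at every point of the second. So the integrand is strictly larger at $x_j$ than at $w$. For all other $s$ both integrands vanish. Thus $U(x_j)>U(w)$.
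\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exp} and~\ref{thm:rate}}

Put $\sigma_0=\tau$ when a Gaussian outcome is seated. For a nonempty set $A$ of seats, let $v(A)=(\sum_{l\in A}\sigma_l^{-2})^{-1}$.

\begin{lemma}[Gaussian Scores]\label{lem:gauss}
In the Gaussian model with truthful reports, let $j,k$ be experts in a panel $P$.
\begin{enumerate}
\item $S_j$ is distributed as $\big(\sigma_j^2+v(P\setminus\{j\})\big)\,\chi^2_{\nu_j}/\nu_j$.
\item If $\sigma_j<\sigma_k$, then $\Pr[S_k\le S_j]=\beta_{m-|P|+3}\big(r(\sigma_j^2,\sigma_k^2,v(P\setminus\{j,k\}))\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\theta=0$. For a nonempty proper subset $A$ of $P$, let $t=v(A)\sum_{l\in A}\sigma_l^{-2}e_l$. This point lies in $H=\aff\{e_l:l\in A\}$ and has law $\mathcal N(0,v(A)I)$. Its covariance with each $e_l$, $l\in A$, is $v(A)I$. So $t$ is independent of the differences $e_l-e_{l'}$ with $l,l'\in A$.

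These differences span the direction space $L$ of $H$, which almost surely has dimension $|A|-1$. If $\Pi$ is the projection onto $L^\perp$, then $\dist(x,H)=\|\Pi x-\Pi t\|$. Given $L$, the vectors $\Pi t$ and $\Pi e_l$ for $l\notin A$ are independent isotropic Gaussians in dimension $m-|A|+1$, with variances $v(A)$ and $\sigma_l^2$.

Taking $A=P\setminus\{j\}$ gives part 1. Taking $A=P\setminus\{j,k\}$ and applying Lemmas~\ref{lem:pair} and~\ref{lem:duel} gives part 2.
\end{proof}

We also use the identity
\begin{equation}\label{eq:r}
r(a,b,v)^2=\Big(\frac{b-a}{b+a}\Big)^2\Big(1+\frac{4v}{a+b}\Big)^{-1}.
\end{equation}
For $b>a$, it shows that $r$ increases in $b$ and decreases in $v$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Upper bound.} Here $P=\{0,1,\dots,n\}$. For $k\ge2$ we have $\sigma_k\ge\sigma_2$ and $v(P\setminus\{1,k\})\le v^*$. Lemma~\ref{lem:gauss}, identity \eqref{eq:r} and a union bound give $\mathrm{err}_m\le(n-1)\beta_{m-n+2}(r^*)$. SPAN's error does not depend on $\theta$ or on the labeling, so $\mathrm{opt}_m\le\mathrm{err}_m$.

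\emph{Lower bound.} We show $\mathrm{opt}_d\ge\beta_d(r^*)$ for every number of tasks $d\ge1$. Draw $\theta\sim\mathcal N(0,VI)$, and swap the variances of experts 1 and 2 with probability $1/2$. A selection rule yields a test for the swap: declare no swap exactly when expert 1 is selected. The test errs only if the rule does.

Given $Y,X_3,\dots,X_n$, under either hypothesis $\theta\sim\mathcal N(T,vI)$. Here $v=(1/v^*+1/V)^{-1}$, and $T$ is a function of these observations. Without the swap, the coordinate pairs of $(X_1-T,X_2-T)$ are conditionally independent centered Gaussians with covariance
\[
\Sigma=\begin{pmatrix}\sigma_1^2+v&v\\v&\sigma_2^2+v\end{pmatrix}.
\]
The swap exchanges the diagonal entries. The log likelihood ratio in favor of no swap is therefore
\[
\frac{\sigma_2^2-\sigma_1^2}{2\det\Sigma}\big(\|X_2-T\|^2-\|X_1-T\|^2\big).
\]
So the Bayes test picks the expert closer to $T$. By Lemma~\ref{lem:duel}, its error is $\beta_d(r(\sigma_1^2,\sigma_2^2,v))$. This is a lower bound on $\mathrm{opt}_d$, and letting $V\to\infty$ proves the claim.

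\emph{Exponents.} The limit in Lemma~\ref{lem:duel} now gives the exponent $\mathcal I(v^*)$. For the standard and oracular competitions, take $v=\tau^2$ and $v=0$ respectively. By Lemma~\ref{lem:duel} and \eqref{eq:r}, the error lies between $\beta_m(r(\sigma_1^2,\sigma_2^2,v))$ and $n-1$ times that value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Call an expert \emph{bad} if she is not $\varepsilon$-good.

\emph{Part 1, one panel.} Suppose $n\le m/2$, and let $k$ be bad. Then
\[
v(P\setminus\{1,k\})\le\frac{R\sigma_1^2}{n-2}\le\frac{3R\sigma_1^2}{n},
\qquad \frac{\sigma_k^2-\sigma_1^2}{\sigma_k^2+\sigma_1^2}\ge\frac\varepsilon3 .
\]
By \eqref{eq:r}, the comparison of $1$ with $k$ has $r^2\ge\varepsilon^2/(54(1+R/n))$. Its dimension is $m-n+3\ge m/2$. Lemmas~\ref{lem:duel} and~\ref{lem:gauss} give
\[
\Pr[S_k\le S_1]\le\exp\Big(-\frac{m\varepsilon^2}{216(1+R/n)}\Big)\le\frac\delta n .
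\]
A union bound finishes this case.

\emph{Part 1, several panels.} Suppose $n>m/2$. Let $g=\lfloor m/2\rfloor$ and $q=\lceil n/g\rceil\ge2$. Since $g/2<n/q\le g$, every panel has size between $\lfloor m/4\rfloor$ and $m/2$. As $m\ge16$, expert 1 has at least $m/8$ panel-mates. Her panel $P$ therefore satisfies
\[
v(P\setminus\{1\})\le8R\sigma_1^2/m\le\varepsilon\sigma_1^2/2 .
\]
For $0<s<1$, Chernoff's bound shows that each of the events $\chi^2_\nu/\nu\ge1+s$ and $\chi^2_\nu/\nu\le1-s$ has probability at most $e^{-\nu s^2/8}$. Apply this with $s=\varepsilon/7$ and $\nu_j\ge m/2$, using Lemma~\ref{lem:gauss}. Outside an event of probability at most $ne^{-m\varepsilon^2/784}\le\delta$, every bad $k$ satisfies
\[
S_1<(1+\tfrac\varepsilon2)(1+\tfrac\varepsilon7)\sigma_1^2\le(1+\varepsilon)(1-\tfrac\varepsilon7)\sigma_1^2<S_k .
\]

\emph{Part 2.} Fix $\theta$ and put $s=1+2\varepsilon\le R$. Let $\mathbb P_0$ be the law of the data when all variances equal $s$. Let $\mathbb P_j$ be the law when expert $j$'s variance is lowered to $1$, which makes her the only $\varepsilon$-good expert. The outcomes have the same law in every case, so
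\[
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\tfrac m2\big(\tfrac1s-1+\log s\big)\le m\varepsilon^2,
\qquad
\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\frac{m(s-1)^2}{2s}\le2m\varepsilon^2 .
\]
Some expert $j$ is selected with probability at most $1/n$ under $\mathbb P_0$. She is selected with probability at least $1-\delta$ under $\mathbb P_j$. The data-processing inequality gives
\[
m\varepsilon^2\ge(1-\delta)\log n-\log2\ge\tfrac15\log n .
\]
The Bretagnolle--Huber inequality \cite{tsybakov} states that $\mathbb P_1(A^c)+\mathbb P_2(A)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}$ for every event $A$. Taking $A$ to be the selection of expert 1 gives
\[
2m\varepsilon^2\ge\log\tfrac1{4\delta}\ge\tfrac13\log\tfrac1\delta .
\]
Together, these two bounds give $11m\varepsilon^2\ge\log(n/\delta)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:womac} and~\ref{prop:dsic}}

\begin{proof}[Proof of Proposition~\ref{prop:womac}]
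Give three \emph{precise} experts standard deviation $\eta^2$, and give the $n-3$ \emph{ordinary} experts standard deviation $1$. Couple all values of $\eta$ by scaling the same normal vectors, and let $\eta\downarrow0$. By translation invariance and the flat prior, we may compute conditional win probabilities with $\theta=0$.

\paragraph{Step 1: The limiting competition}
Suppose the precise experts report exactly $0$. Almost surely, the only ties in peer selection are among these three. They then share a reference vector $T$ and a score $\|T\|^2$. Since $K\ge3$, this reference includes an ordinary expert on each task, so $T_1\ne0$ almost surely.

The score of each ordinary expert $l$ almost surely differs from $\|T\|^2$. Indeed, for each fixed pattern of selected peers, the difference is a polynomial in the ordinary reports. In this polynomial, the square of $l$'s first coordinate has coefficient at least $1-K^{-2}>0$.

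Let $B$ be the event that $\|T\|^2$ is below every ordinary score, and let $\pi=\Pr[B]$. To see that $\pi>0$, take $y=0$ and let the $l$th ordinary expert report $(-1)^l(1+l\zeta)$ on every task, for small $\zeta>0$. Peer selection takes the precise experts first and then the ordinary ones in order. Hence $|T_i|\le1/K+O(\zeta)\le1/3+O(\zeta)$. An ordinary expert's reference is $0$ if $K=3$, and has magnitude at most $2/K+O(\zeta)$ if $K\ge4$. Her distance from it on each task is at least $1/2-O(\zeta)$. So $B$ holds on an open set of configurations.

\paragraph{Step 2: A profitable deviation}
A small change in the precise reports can alter peer selection only among the precise experts. So all scores are continuous at the limiting configuration. Under truthful play, the probability that some precise expert wins therefore tends to $\pi$. One of the three wins with probability at most $\pi/3+o(1)$.

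Choose $c\in\{-1,1\}$ with $\Pr[B\cap\{cT_1>0\}]\ge\pi/2$. Let any one precise expert add $c\eta$ to her report on task 1. Her score becomes
\[
\|T\|^2-2c\eta T_1+O(\eta^2).
\]
Each precise rival has score $\|T\|^2+2ac\eta T_1/K+O(\eta^2)$, where $a\in\{0,1\}$ records whether the deviator enters that rival's reference on task 1. On $B\cap\{cT_1>0\}$, the deviator therefore wins for all small $\eta$. By Fatou's lemma, her win probability is at least $\pi/2-o(1)$. For small $\eta$, this exceeds $\pi/3+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dsic}]
Fix $\theta$ and the reports of experts $2,\dots,n$. Let $G(w;\theta)$ be expert 1's win probability when she reports $w$ and $Y\sim P_\theta$. For any reports $w,w'$, put $d=\|w-\theta\|/\tau$. Then
\[
G(w';\theta)\le G(w';w)+d\le G(w;w)+d\le G(w;\theta)+2d .
\]
The middle inequality is truthfulness, and the other two use the total variation bound.

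Now average over $w'\sim\mathcal N(\theta,\sigma^2I)$, over $w\sim\mathcal N(\theta,4\sigma^2I)$, and over the rivals' reports, whose law is the same in both profiles. The accuracy guarantee gives $\E G(w';\theta)\ge2/3$ and $\E G(w;\theta)\le1/3$. Also $\E\|w-\theta\|\le2\sigma\sqrt m$. Hence $1/3\le4\sigma\sqrt m/\tau$, which is the claimed bound.
\end{proof}

\end{document}
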